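# Optimality of Isotonic Thompson Sampling for Heavy-Tailed Bandits beyond the Pareto Model

Claude

*Autonomous unpublished manuscript*

## Abstract

In the stochastic multi-armed bandit problem with heavy-tailed rewards, the asymptotic regret lower bound has been attained when the agent knows either a moment bound or the parametric form of the rewards. An example of the second kind is the Pareto model, where Thompson sampling (TS) is optimal under suitable priors. In this paper, we dispense with both kinds of knowledge. We assume only that the survival function of each arm is concave on a log–log plot over the top $\tau$-fraction of the distribution. Even for $\tau=1$, this nonparametric model contains all Pareto, Lomax, Burr, Fréchet, lognormal and Weibull distributions with a finite mean. We first show that its optimal regret constant is finite at every instance, and that for $\tau=1$ it equals the constant of the two-parameter Pareto model at every Pareto instance. We then propose isotonic TS and prove that it attains the lower bound at every instance, for every $\tau$. Thus one policy is optimal throughout a nonparametric model and, on Pareto arms, has the same leading constant as the best policy that knows the arms to be Pareto.

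## 1 Introduction

In the multi-armed bandit problem, an agent repeatedly chooses one of several unknown reward distributions and receives a sample from it. Lai and Robbins (1985) and Burnetas and Katehakis (1996) showed that the regret of any uniformly good policy is asymptotically at least a constant times $\log T$. The constant depends on the instance and on the model that the agent assumes. A policy that attains it is called asymptotically optimal.

Thompson sampling (TS; Thompson, 1933) is asymptotically optimal for one-parameter exponential families (Kaufmann et al., 2012; Agrawal and Goyal, 2013; Korda et al., 2013) and for bounded rewards (Riou and Honda, 2020). With suitable priors, it is also optimal for Gaussian and uniform rewards of unknown scale (Honda and Takemura, 2014; Lee et al., 2024).

For rewards with infinite variance, optimality is known under two kinds of assumptions. The first is a known bound on a moment of known order (Bubeck et al., 2013), for which Agrawal et al. (2021) and Baudry et al. (2023) obtained the exact constant. The second is a parametric form. Lee et al. (2023) computed the constant for Pareto rewards with unknown scale $\kappa$ and shape $\alpha$, and showed that TS with the prior $\alpha^{-k}/\kappa$ attains it for integers $k\ge2$. Their policy needs no moment bound, but it relies on the exact Pareto form. On Lomax rewards, which are Pareto rewards shifted to start at zero, its shape estimate converges to zero.

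With neither assumption, logarithmic regret is impossible in general (Ashutosh et al., 2021), and adapting to unknown moments has a price (Genalti et al., 2024; Genalti and Metelli, 2026). Several alternative assumptions have been studied. Lattimore (2017) assumes a known bound on the kurtosis, and Baudry et al. (2021) impose a quantile condition on light-tailed rewards. Huang et al. (2022) and Genalti et al. (2024) use truncated non-positivity, which excludes positive rewards. More recently, Gupta et al. (2026) studied scale-free indices based on empirical likelihood, and Do and Nguyen (2026) gave tail conditions under which the known-moment rate is recovered up to a constant factor. To our knowledge, the exact optimal constant has not been attained in a nonparametric model that allows infinite variance and fixes neither a moment order nor a scale.

In this paper, we show that the bound of Lee et al. (2023) follows from a qualitative property of the Pareto distribution: its local power-law exponent never decreases. Our contributions are as follows:

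- We consider all reward distributions that have this property on their top $\tau$-fraction, and prove that the optimal regret constant is always finite. For $\tau=1$, it coincides with the parametric constant at every Pareto instance.
- We propose isotonic TS, which draws Pareto shape parameters on blocks of order statistics and projects them onto monotone sequences. We prove that it is asymptotically optimal at every instance of the model, for every $\tau\in(0,1]$.

Section 2 defines the model and studies its lower bound. Section 3 describes the policy, and Section 4 states its regret bounds. Section 5 derives these bounds from five lemmas. The remaining proofs are in the appendices.

## 2 Preliminaries

This section defines the model and compares its lower bound with those of the Pareto and bounded moment models.

### 2.1 Notations

Arm $a\in[K]$ generates i.i.d. rewards from a distribution $F_a$ on $[0,\infty)$ with finite mean $\mu_a=\mu(F_a)$. Arm 1 is optimal, not necessarily uniquely, and $\Delta_a=\mu_1-\mu_a$. Let $j(t)$ be the arm played at round $t$, and let $N_a(t)$ count the plays of arm $a$ before round $t$. The regret is $\mathrm{Reg}(T)=\sum_a\Delta_aN_a(T+1)$. We write
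$$\ell(u)=u-1-\log u,\qquad \ell(0)=\ell(\infty)=\infty .$$

Let $W$ be a standard exponential variable. Every distribution $F$ on $[0,\infty)$ is the law of $Q(W)$ for a unique nondecreasing right-continuous $Q:(0,\infty)\to[0,\infty)$. Put $q=\log Q$. The Pareto distribution $\mathrm{Pa}(\kappa,\alpha)$ is the linear case $q(w)=\log\kappa+w/\alpha$. For $\tau\in(0,1]$, let $w_\tau=\log(1/\tau)$ and define
$$\mathcal C_\tau=\{F:\ \mu(F)<\infty,\ \ q\text{ is finite and concave on }(w_\tau,\infty)\}.$$
The agent knows $\tau$ and knows that every arm is in $\mathcal C_\tau$. The lowest $1-\tau$ of the probability mass is unrestricted, so it may have atoms, gaps or several modes.

We also use a description by hazard rates. Let $\mathcal H$ be the set of nondecreasing functions $g:\mathbb R\to[0,\infty]$, not identically zero, such that $\Lambda_g(z)=\int_{-\infty}^zg$ is finite for some $z$. Define a distribution $P_g$ on $(0,\infty)$, with mean $\mu(g)$, by
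$$P_g([e^z,\infty))=e^{-\Lambda_g(z)},\qquad \mu(g)=\int_{\mathbb R}e^{z-\Lambda_g(z)}\,dz .$$
We call $g$ the *local index* of $P_g$. It is the hazard rate of the log-reward, and equals $\alpha\mathbf 1[z\ge\log\kappa]$ for $\mathrm{Pa}(\kappa,\alpha)$. The mean $\mu(g)$ is finite if and only if $g>1$ somewhere.

The cumulative hazard of the log-reward and the function $q$ are generalized inverses, so one is convex exactly when the other is concave. This gives the following.

**Fact 1.**

(i) $\mathcal C_1=\{P_g:g\in\mathcal H,\ \mu(g)<\infty\}$.

(ii) Let $F\in\mathcal C_\tau$. For $v\ge w_\tau$, the law $F^v$ of $Q(v+W)$ is in $\mathcal C_1$. If $h$ is the local index of $F^{w_\tau}$, then that of $F^v$ is $h^v(z)=h(z)\mathbf 1[z>q(v+)]$.

(iii) In the same setting, there is $w_+\in[w_\tau,\infty]$ such that $q$ is strictly increasing on $(w_\tau,w_+)$ and constant on $(w_+,\infty)$. On the first interval $\Lambda_h(q(w))=w-w_\tau$. Also, $h=\infty$ to the right of $q(\infty)$.

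(iv) If $R\in\mathcal C_1$, $\rho\in[\tau,1]$, and $R_0$ is any distribution on $[0,\inf\operatorname{supp}R]$, then $(1-\rho)R_0+\rho R\in\mathcal C_\tau$.

In operations research, the members of $\mathcal C_1$ are said to have an increasing generalized failure rate (Lariviere, 2006). A distribution with finite mean is in $\mathcal C_1$ whenever its log-reward has a log-concave density (Bagnoli and Bergstrom, 2005). This covers the Pareto, Lomax, Burr, Fréchet, inverse-gamma, half-$t$, lognormal, Weibull and gamma families. Shape constraints on the tail alone were used by Lam and Mottet (2017) in risk analysis.

### 2.2 Asymptotic lower bound

Define
$$\mathrm{KL}_\tau(F,x)=\inf\{\mathrm{KL}(F,G):G\in\mathcal C_\tau,\ \mu(G)>x\}.$$
A policy is uniformly good if $\mathbb E[\mathrm{Reg}(T)]=o(T^c)$ for every $c>0$ and every instance of the model. Such a policy satisfies
$$\liminf_{T\to\infty}\frac{\mathbb E[\mathrm{Reg}(T)]}{\log T}\ge\sum_{a:\Delta_a>0}\frac{\Delta_a}{\mathrm{KL}_\tau(F_a,\mu_1)},\tag{1}$$
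where $1/\infty=0$ (Burnetas and Katehakis, 1996; Lattimore and Szepesvári, 2020, Theorem 16.2). The next theorem is proved in Appendix A.

**Theorem 2.** *Let $F\in\mathcal C_\tau$ and $x>\mu(F)$.*

*(a) It holds that $0<\mathrm{KL}_\tau(F,x)\le\log\frac1{1-\tau}$.*

*(b) If $F=\mathrm{Pa}(\kappa,\alpha)$, then*
$$\mathrm{KL}_1(F,x)=\ell\left(\frac{x}{\alpha(x-\kappa)}\right)=\log\left(\alpha\frac{x-\kappa}{x}\right)+\frac{x}{\alpha(x-\kappa)}-1.\tag{2}$$
*Moreover, $\mathrm{KL}(F,P_g)$ is at least this value for every $g\in\mathcal H$ with $\mu(g)\in[x,\infty]$.*

The value (2) is the one that Lee et al. (2023, Lemma 1) obtained by minimizing over Pareto alternatives only. Adding all the other members of $\mathcal C_1$ does not lower it.

Part (a) also shows that the agent needs to know a value of $\tau$. The upper bound vanishes as $\tau\to0$. Hence a policy that is uniformly good on $\bigcup_\tau\mathcal C_\tau$ has superlogarithmic regret on every instance with a suboptimal arm.

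### 2.3 Relation with bounded moment models

The model $\mathcal C_\tau$ is closed under rescaling, and for each $\gamma>1$ it has members with an infinite $\gamma$-th moment. Even so, its constant reflects whichever moments an arm happens to have.

**Lemma 3.** *Let $F\in\mathcal C_\tau$ have a finite $\gamma$-th moment $M$, where $\gamma\in(1,2]$. There is $c=c(F,\gamma,\tau)>0$ such that, for every $\Delta>0$,*
$$\frac{\Delta}{\mathrm{KL}_\tau(F,\mu(F)+\Delta)}\le\max\left\{2\left(\frac{3M}{\Delta}\right)^{1/(\gamma-1)},\ \frac\Delta c\right\}.$$

The first term has the order that Bubeck et al. (2013) obtain when $\gamma$ and $M$ are known.

For Pareto arms with $\alpha\le2$, the shape constraint is more informative than a moment bound. By (2), $\mathrm{KL}_1(F,\mu+\Delta)\sim(\alpha-1)^2\Delta^2/(2\mu^2)$ as $\Delta\to0$. Now consider a model that bounds the $\gamma$-th moment by some $M'>M$, where necessarily $\gamma<2$. It contains $(1-\epsilon)F+\epsilon\delta_y$ with $\epsilon y^\gamma=M'-M$, so its minimal divergence is $O(\Delta^{\gamma/(\gamma-1)})=o(\Delta^2)$. The optimal regret constant of that model therefore exceeds ours by an unbounded factor as the gap shrinks.

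## 3 Thompson sampling and isotonic projection

We now describe a sampler for the mean of an arm. It does not require computing $\mathrm{KL}_\tau$.

### 3.1 Sampling procedure

Let $X_{(1)}\le\dots\le X_{(n)}$ be the rewards observed from an arm, where $n\ge3$. Set
$$B=\lfloor(n-1)^{1/3}\rfloor,\qquad m=\left\lfloor\frac{n-1}B\right\rfloor,\qquad i_b=n-(B-b)m\quad(0\le b\le B).$$
Then $1\le i_0\le B\le m$ and $m\ge2$. The knots are $\hat\kappa_b=X_{(i_b)}$. We put $y_b=\log\hat\kappa_b$ and $y_{B+1}=\infty$.

The prior parameter is any integer sequence with
$$2\le k_n\le m,\qquad k_n/m\to0,\tag{3}$$
for example $k_n=2$. We write $s=m+1-k_n$, so that $1\le s\le m-1$.

**Algorithm 1: sampling the mean of one arm.**

1. Draw independent $\Gamma_1,\dots,\Gamma_B\sim\mathrm{Erlang}(s,1)$.
2. *Body.* Let $\lambda=(1+n^{-1/4})w_\tau$ and
$$A_b=\min\Big\{\lambda,\ \sum_{c=1}^b\frac{\min(\Gamma_c,s)}{n-i_{c-1}}\Big\}\qquad(0\le b\le B).$$
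Let $b^*$ be the first $b<B$ with $A_b=\lambda$, or $b^*=B$ if there is none. If $b^*=B$ or $\hat\kappa_{b^*}=0$, return $\tilde\mu=\infty$.
3. *Tail.* For $b>b^*$, compute
$$D_b=\sum_{i=i_{b-1}}^{i_b-1}(n-i)\log\frac{X_{(i+1)}}{X_{(i)}},\qquad \tilde\alpha_b=\max_{b^*<c\le b}\ \min_{b\le d\le B}\frac{\Gamma_c+\dots+\Gamma_d}{D_c+\dots+D_d},$$
where division by zero gives $\infty$. Let $\tilde g=\tilde\alpha_b$ on $[y_b,y_{b+1})$ for $b>b^*$, and let $\tilde g=0$ to the left of $y_{b^*+1}$.
4. Return the mean $\tilde\mu$ of
$$\tilde F=\sum_{b=1}^{b^*}\left(e^{-A_{b-1}}-e^{-A_b}\right)\delta_{\hat\kappa_b}+e^{-\lambda}P_{\tilde g}.$$

*Isotonic Thompson sampling* (ITS) first plays every arm three times. At each later round it runs Algorithm 1 independently for all arms and plays one with the largest sample $\tilde\mu_a(t)$. Ties are broken arbitrarily.

The vector $\tilde\alpha$ is the isotonic regression of $\Gamma_b/D_b$ with weights $D_b$, and $\mu(\tilde g)$ is a sum of elementary integrals. Given the knots and the $D_b$, one sample costs $O(n^{1/3})$ operations by pooling adjacent violators. When $\tau=1$, we have $b^*=0$ and there is no body.

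### 3.2 Interpretation of the sampler

If the local index on block $b$ were a constant $\alpha$, the block would contribute the likelihood factor $\alpha^me^{-\alpha D_b}$. Under the prior $\alpha^{-k}$, a posterior draw is then $\Gamma_b/D_b$. For $\tau=1$ and $B=1$, this is exactly the shape posterior of Lee et al. (2023).

The weights $D_b$ come from the classical estimator of a monotone hazard rate (Grenander, 1956; Marshall and Proschan, 1965). Projecting unconstrained posterior draws onto a shape constraint is an idea we take from Dunson and Neelon (2003) and Lin and Dunson (2014). Thus ITS samples from a projected posterior, and not from the posterior of a fixed prior.

The index estimated from the block *below* a knot is used only *above* that knot. Since the true index is nondecreasing, this discretization can only be optimistic. The truncation and the enlarged level $\lambda$ in Step 2 keep the projection, with high probability, inside the region where the true index is monotone.

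## 4 Main results

Our main theorem holds for all arms in the model, with no further regularity condition.

**Theorem 4.** *Let $\tau\in(0,1]$ and $F_1,\dots,F_K\in\mathcal C_\tau$, and run ITS with any sequence satisfying (3). For every suboptimal arm $a$ and every $0<L<\mathrm{KL}_\tau(F_a,\mu_1)$, there is a finite constant $C$, independent of $T$, such that*
$$\mathbb E[N_a(T+1)]\le\frac{\log T}{L}+C .$$
*Consequently,*
$$\lim_{T\to\infty}\frac{\mathbb E[\mathrm{Reg}(T)]}{\log T}=\sum_{a:\Delta_a>0}\frac{\Delta_a}{\mathrm{KL}_\tau(F_a,\mu_1)}<\infty .$$

By Theorem 2(b), ITS with $\tau=1$ is also asymptotically optimal for the two-parameter Pareto model. By Lemma 3, it has the small-gap order of the known-moment policies for every $\gamma\in(1,2]$ for which the arms have a finite $\gamma$-th moment.

A growing prior parameter gives a rate for the remainder on Pareto arms.

**Theorem 5.** *Let $\tau=1$ and $F_1,\dots,F_K\in\mathcal C_1$, and run ITS with*
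$$k_n=\min\left\{m,\ 1+\lceil4\sqrt{m\log n}\,\rceil\right\}.\tag{4}$$
*If a suboptimal arm $a$ has distribution $\mathrm{Pa}(\kappa,\alpha)$, then*
$$\mathbb E[N_a(T+1)]\le\frac{\log T}{\ell\big(\frac{\mu_1}{\alpha(\mu_1-\kappa)}\big)}+O\left((\log T)^{2/3}\sqrt{\log\log T}\right).$$

For comparison, optimizing $\epsilon$ in Theorem 2 of Lee et al. (2023) gives the remainder $O((\log T)^{2/3})$ for a policy that assumes all arms to be Pareto.

## 5 Proof outline of optimal results

This section states five lemmas and deduces Theorems 4 and 5 from them. The lemmas are proved in Appendix B.

Let $p_{a,n}(x)$ be the probability, given the first $n$ rewards of arm $a$, that Algorithm 1 returns at least $x$. We use the decomposition of Agrawal and Goyal (2013).

**Lemma 6.** *For every $a\ne1$ and every $x$,*
$$\mathbb E[N_a(T+1)]\le3+\sum_{n\ge3}\mathbb E\left[\frac1{p_{1,n}(x)}-1\right]+\sum_{n\ge3}\mathbb E\big[\min\{1,Tp_{a,n}(x)\}\big].$$

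Fix an arm $F\in\mathcal C_\tau$ and drop its subscript. Represent its rewards as $X_i=Q(W_i)$ with i.i.d. standard exponential $W_i$, and define
$$\omega_b=W_{(i_b)},\qquad \xi_b=\sum_{i=i_{b-1}}^{i_b-1}(n-i)\left(W_{(i+1)}-W_{(i)}\right).$$
By Rényi's representation, the $\xi_b$ are i.i.d. $\mathrm{Erlang}(m,1)$, whatever $F$ is. Moreover,
$$\sum_{c=1}^b\frac{\xi_c}{n-i_{c-1}}\le\omega_b-\omega_0<\omega_b .\tag{5}$$

Suppose that $b^*<B$ and $\omega_{b^*}>w_\tau$. Then $\hat\kappa_{b^*}>0$. For $b>b^*$, put $H_b=\xi_b/D_b\in(0,\infty]$. Its reciprocal is a weighted average of difference quotients of $q$ inside $[\omega_{b-1},\omega_b]$. Concavity of $q$ and Fact 1(iii) therefore give
$$H_{b^*+1}\le\dots\le H_B,\qquad H_b\le h(z)\quad\text{for all }z>y_b .\tag{6}$$

The first sum in Lemma 6 is controlled by comparing $\Gamma_b$ with $\xi_b$. The comparison holds for every data set, including highly atypical ones.

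**Lemma 7.** *Let $0\le\eta\le n^{-1/4}$. If $\Gamma_b\le(1+\eta)\xi_b$ for all $b$, then*
$$\tilde\mu\ge\int_0^\infty F((y,\infty))^{1+\eta}\,dy .$$

**Lemma 8.** *Under (3), $\sum_{n\ge3}\mathbb E[1/p_n(x)-1]<\infty$ for every $x<\mu(F)$. Under (4), the sum is bounded by an absolute constant, even for $x=\mu(F)$.*

For the second sum, we define the cost of a draw by
$$\Xi_b=s\,\ell(\Gamma_b/s),\qquad\Xi=\sum_{b=1}^B\Xi_b .$$
Let $\delta=4\sqrt{(\log n)/m}$ and $\epsilon_n=\delta+k_n/m$. For $-1\le b\le B$, let $V_b=e^{-\omega_b}-e^{-\omega_{b+1}}$, where $\omega_{-1}=0$ and $\omega_{B+1}=\infty$. The good event is
$$\mathcal E_n=\left\{\max_{1\le b\le B}|\xi_b/m-1|\le\delta,\quad\max_{-1\le b\le B}V_b\le(1+\delta)\frac mn\right\}.$$

**Lemma 9.** *(i) It holds that $\sum_n\mathbb P[\mathcal E_n^c]<\infty$, and $\mathbb P[\Xi\ge nL]\le(2n)^Be^{-(n-1)L}$ for every $L>0$.*

*(ii) For all large $n$, the following holds on $\mathcal E_n$ for every value of $(\Gamma_b)$. If $b^*<B$, then $\omega_{b^*}>w_\tau$ and*
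$$\sum_{b>b^*,\,D_b>0}V_b\,\ell\left(\frac{\tilde\alpha_b}{H_b}\right)\le\frac{1+C\epsilon_n}{n}\sum_{b>b^*}\Xi_b+C\epsilon_n,\tag{7}$$
*where $C$ is an absolute constant.*

Inequality (7) holds because isotonic regression cannot increase the divergence from a monotone truth. It leads to the central lemma, which is deterministic.

**Lemma 10.** *Let $x>\mu(F)$ and $0<L<\mathrm{KL}_\tau(F,x)$. There are $x'<x$ and $n_0$ such that, for $n\ge n_0$ and on $\mathcal E_n$, every draw with $\tilde\mu\ge x'$ has $\Xi>nL$.*

*Proof of Theorem 4.* Choose $L<L'<\mathrm{KL}_\tau(F_a,\mu_1)$. Apply Lemma 10 to $F_a$, $\mu_1$ and $L'$, and let $x'<\mu_1$ be the resulting threshold. Since $B\log(2n)=o(n)$, Lemma 9(i) gives $p_{a,n}(x')\le e^{-nL}$ on $\mathcal E_n$ for all large $n$. The second sum in Lemma 6 is thus at most
$$O(1)+\sum_n\mathbb P[\mathcal E_n^c]+\sum_n\min\{1,Te^{-nL}\}\le\frac{\log T}{L}+O(1).$$
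The first sum is finite by Lemma 8. This proves the bound on $N_a$. By Theorem 2(a), ITS is therefore uniformly good, and (1) supplies the matching lower bound. ∎

*Proof of Theorem 5.* Use Lemma 6 with $x=\mu_1$. The first sum is bounded by Lemma 8.

For arm $a$, we have $b^*=0$, $H_b=\alpha$ and $\hat\kappa_1=\kappa e^{\omega_1/\alpha}$. Here $\epsilon_n=O(n^{-1/3}\sqrt{\log n})$, and $\omega_1=O(1/B)=O(\epsilon_n)$ on $\mathcal E_n$. In particular, $\mathrm{Pa}(\hat\kappa_1,\alpha)$ has mean below $\mu_1$ on $\mathcal E_n$ for large $n$.

Write $L=\mathrm{KL}_1(F_a,\mu_1)$. If $\tilde\mu\ge\mu_1$, then Lemma 12 in Appendix C and Theorem 2(b) give
$$e^{\omega_1}\sum_{b=1}^BV_b\,\ell(\tilde\alpha_b/\alpha)=\mathrm{KL}\big(\mathrm{Pa}(\hat\kappa_1,\alpha),P_{\tilde g}\big)\ge\ell\left(\frac{\mu_1}{\alpha(\mu_1-\hat\kappa_1)}\right)\ge L-O(\epsilon_n).$$
By (7), this forces $\Xi\ge n(L-O(\epsilon_n))$. Lemma 9(i) then shows that, on $\mathcal E_n$ and for large $n$,
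$$p_{a,n}(\mu_1)\le\exp\left(-nL+C'n^{2/3}\sqrt{\log n}\right).$$
This bound falls below $1/T$ at some $n=(\log T)/L+O((\log T)^{2/3}\sqrt{\log\log T})$ and decays geometrically afterwards. Summing over $n$ proves the theorem. ∎

## 6 Conclusion

We studied bandits whose upper tails have a nondecreasing local Pareto index. This assumption permits logarithmic regret without a known scale, moment order or parametric family, and ITS attains the optimal constant at every instance. When the assumption covers the whole distribution, the constant at Pareto arms is that of Lee et al. (2023).

Our guarantees are instance-dependent. We do not give a rate for the remainder at general instances, and we have not evaluated ITS numerically. The block sizes were chosen to suit the analysis, so other choices may work better at short horizons.

## A Proofs of Theorem 2 and Lemma 3

*Proof of Theorem 2(a).* Suppose that $G_j\in\mathcal C_\tau$ and $\mathrm{KL}(F,G_j)\to0$. Then $G_j\to F$ weakly by Pinsker's inequality, and $\mu(G_j)\to\mu(F)<x$ by Lemma 11 in Appendix C. Hence $\mathrm{KL}_\tau(F,x)>0$.

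For the upper bound, let $\tau<1$ and $G=(1-\tau)F+\tau R$. If $Q$ is unbounded, take $R=F^v$ with $v$ large. Otherwise take $R=\delta_y$ with $y$ large. Then $G\in\mathcal C_\tau$ by Fact 1(iv), and $\mu(G)>x$. Since $G\ge(1-\tau)F$, we have $\mathrm{KL}(F,G)\le\log\frac1{1-\tau}$. ∎

*Proof of Theorem 2(b).* We use the single-crossing comparison with an exponential law, which is classical in reliability theory (Barlow and Proschan, 1965).

By scaling, take $\kappa=1$. Let $\beta=x/(x-1)\in(1,\alpha)$, so that $\mathrm{Pa}(1,\beta)$ has mean $x$. The alternatives $\mathrm{Pa}(1,\beta')$ with $\beta'\uparrow\beta$ show that $\mathrm{KL}_1(F,x)\le\ell(\beta/\alpha)$.

Conversely, let $\mu(g)\ge x$ and $\mathrm{KL}(F,P_g)<\infty$. Conditioning $P_g$ on $[1,\infty)$ neither lowers its mean nor raises the divergence. We may therefore assume that $g=0$ on $(-\infty,0)$.

For $z>0$, put $d(z)=e^{-\Lambda_g(z)}-e^{-\beta z}$. Since $\Lambda_g(z)/z$ is nondecreasing, there is $c\in[0,\infty]$ with $d\ge0$ on $(0,c)$ and $d\le0$ on $(c,\infty)$. If $c<\infty$, then
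$$\int_0^\infty e^{-(\alpha-\beta)z}d(z)\,dz\ge e^{-(\alpha-\beta+1)c}\int_0^\infty e^zd(z)\,dz=e^{-(\alpha-\beta+1)c}(\mu(g)-x)\ge0 .$$
If $c=\infty$, the first integral is trivially nonnegative.

Let $r(z)=(\alpha/\beta)e^{-(\alpha-\beta)z}$. The preceding inequality gives
$$\mathbb E_{P_g}[r(\log X)]=r(0)+\int_0^\infty r'(z)e^{-\Lambda_g(z)}dz\le r(0)+\int_0^\infty r'(z)e^{-\beta z}dz=1 .$$
By the Donsker–Varadhan inequality,
$$\mathrm{KL}(F,P_g)\ge\mathbb E_F[\log r(\log X)]=\log\frac\alpha\beta-\frac{\alpha-\beta}{\alpha}=\ell(\beta/\alpha).\qquad∎$$

*Proof of Lemma 3.* By Lemma 11 and Pinsker's inequality, there is $c>0$ such that every $G\in\mathcal C_\tau$ with $\mathrm{KL}(F,G)<c$ has $\gamma$-th moment at most $2M$.

Let $f_0,f_1$ be densities of $F$ and such a $G$ with respect to a common measure. Hölder's inequality and $\gamma/(\gamma-1)\ge2$ give
$$\mu(G)-\mu(F)\le\left(\int y^\gamma(f_0+f_1)\right)^{1/\gamma}\left(\int\frac{(f_0-f_1)^2}{f_0+f_1}\right)^{1-1/\gamma}\le(3M)^{1/\gamma}\big(2\,\mathrm{KL}(F,G)\big)^{1-1/\gamma}.$$
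The last step uses $(f_0-f_1)^2/(f_0+f_1)\le2(\sqrt{f_0}-\sqrt{f_1})^2$ and $\int(\sqrt{f_0}-\sqrt{f_1})^2\le\mathrm{KL}(F,G)$. Therefore
$$\mathrm{KL}_\tau(F,\mu(F)+\Delta)\ge\min\left\{c,\ \tfrac12\left(\Delta^\gamma/(3M)\right)^{1/(\gamma-1)}\right\},$$
which is the claim. ∎

## B Proofs of lemmas for Theorems 4 and 5

Throughout, we discard the null event on which some $W_i$ or $\Gamma_b$ is zero or two of the $W_i$ coincide.

### B.1 Proof of Lemma 6

Let $\mathbb P_t$ denote probability conditional on the full reward sequences of all arms and on everything before round $t$. For a round after initialization, put $p=p_{1,N_1(t)}(x)$ and $\mathcal M=\{\tilde\mu_{a'}(t)<x\text{ for all }a'\ne1\}$. The samples are conditionally independent, so
$$\mathbb P_t[j(t)=a,\ \tilde\mu_a(t)<x]\le(1-p)\,\mathbb P_t[\mathcal M],\qquad\mathbb P_t[j(t)=1]\ge p\,\mathbb P_t[\mathcal M].$$
The first probability is thus at most $(1/p-1)\,\mathbb P_t[j(t)=1]$. For each $n$, at most one round has $j(t)=1$ and $N_1(t)=n$. Summing over rounds yields the first sum.

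For each $n$, the number of rounds $t\le T$ with $j(t)=a$, $N_a(t)=n$ and $\tilde\mu_a(t)\ge x$ is at most one. Its expectation given the reward sequences is also at most $Tp_{a,n}(x)$. This yields the second sum. ∎

### B.2 Proof of Lemma 7

If $b^*=B$, there is nothing to prove. Otherwise, (5) and the hypothesis give $A_b<(1+\eta)\omega_b$ for all $b$. Since $A_{b^*}=\lambda\ge(1+\eta)w_\tau$, we obtain $\omega_{b^*}>w_\tau$, so (6) applies.

Taking $d=b$ in the max–min formula gives $\tilde\alpha_b\le(1+\eta)H_b$. By (6), it follows that $\tilde g\le(1+\eta)h^{\omega_{b^*}}$ almost everywhere.

Write $S(y)=F((y,\infty))$ and $\tilde S(y)=\tilde F((y,\infty))$. For $y\ge\hat\kappa_{b^*+1}$,
$$\tilde S(y)=e^{-\lambda}P_{\tilde g}((y,\infty))\ge\left(e^{-\omega_{b^*}}F^{\omega_{b^*}}((y,\infty))\right)^{1+\eta}=S(y)^{1+\eta}.$$
For $y<\hat\kappa_{b^*+1}$, let $b$ be the largest index in $\{1,\dots,b^*\}$ with $\hat\kappa_b\le y$. If there is none, then $\tilde S(y)=1$. Otherwise $\tilde S(y)=e^{-A_b}$, while $S(y)\le e^{-\omega_b}$ because $Q(W)>y$ implies $W>\omega_b$.

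Thus $\tilde S\ge S^{1+\eta}$ everywhere, and integration proves the lemma. ∎

### B.3 Proof of Lemma 8

Let $\Phi$ be the $\mathrm{Erlang}(s,1)$ distribution function, and let $\pi_\eta=\mathbb P[\Gamma_1>(1+\eta)\xi_1]$. Suppose that $x$ is at most the integral in Lemma 7. Then $p_n(x)\ge\prod_b\Phi((1+\eta)\xi_b)$. Independence and Lemma 13 give
$$\mathbb E[1/p_n(x)]\le(1+8m\pi_\eta)^B\le e^{8n\pi_\eta}.\tag{8}$$
Taking $\eta=0$ shows that every term of the sum is finite when $x\le\mu(F)$. For $\theta\in(0,1)$, Chernoff's bound gives
$$\pi_\eta\le(1-\theta)^{-s}\big(1+(1+\eta)\theta\big)^{-m}.$$

If $x<\mu(F)$, monotone convergence allows $\eta=n^{-1/4}$ in (8) for all large $n$. The choice $\theta=\eta/(2+2\eta)$ gives $\pi_\eta\le(1+\eta^2/8)^{-m}=e^{-\Omega(n^{1/6})}$. Hence the sum converges.

Under (4), take $\eta=0$, $d=m-s$ and $\theta=d/(2m)\le1/2$. Then
$$\pi_0\le(1-\theta^2)^{-m}(1-\theta)^d\le e^{-d^2/(6m)}.$$
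For $n$ above an absolute constant, $d\ge4\sqrt{m\log n}$, so $\pi_0\le n^{-8/3}$. By (8), the sum is at most an absolute constant. ∎

### B.4 Proof of Lemma 9

*(i)* Take $n$ so large that $\delta\le1$. Chernoff's bound gives $\mathbb P[|\xi_b/m-1|>\delta]\le2e^{-m\delta^2/4}=2n^{-4}$.

Each $V_b$ is a sum of at most $m$ spacings of $n$ uniform variables, so it is stochastically at most their $m$-th order statistic. The binomial Chernoff bound gives
$$\mathbb P[V_b>(1+\delta)m/n]\le e^{-m\delta^2/(2+2\delta)}\le n^{-4}.$$
Hence $\mathbb P[\mathcal E_n^c]\le(3B+2)n^{-4}$, which is summable.

The two-sided Erlang tail bound gives $\mathbb P[\Xi_b\ge y]\le2e^{-y}$. Thus $\mathbb E[e^{\theta\Xi_b}]\le2/(1-\theta)$ for $\theta\in(0,1)$. Markov's inequality with $\theta=1-1/n$ gives the bound on $\Xi$.

*(ii)* Since $\delta=o(n^{-1/4})$, for large $n$ we have $\min(\Gamma_b,s)\le m\le(1+n^{-1/4})\xi_b$ on $\mathcal E_n$. If $b^*<B$, then $A_{b^*}=\lambda$, and (5) gives $\omega_{b^*}>w_\tau$.

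By (6), any blocks with $D_b=0$ come last. They do not affect the max–min formula on the other blocks, so we omit them.

Consider a maximal run of indices on which $\tilde\alpha_b$ has a constant value $\beta$. Since $\xi_b=H_bD_b$ and $\log u\le u-1$,
$$\xi_b\,\ell\left(\frac{\Gamma_b}{\xi_b}\right)-\xi_b\,\ell\left(\frac\beta{H_b}\right)=\Gamma_b-\beta D_b-\xi_b\log\frac{\Gamma_b}{\beta D_b}\ge(\Gamma_b-\beta D_b)\left(1-\frac{H_b}\beta\right).$$
The partial sums of $\Gamma_b-\beta D_b$ from the start of the run are nonnegative, and the full sum is zero (Appendix D). The factors $1-H_b/\beta$ are nonincreasing. Summation by parts shows that the right-hand side has a nonnegative sum over the run. Adding over all runs,
$$\sum_b\xi_b\,\ell(\tilde\alpha_b/H_b)\le\sum_b\xi_b\,\ell(\Gamma_b/\xi_b).\tag{9}$$

Next put $u=\Gamma_b/s$ and $r=\xi_b/s$. On $\mathcal E_n$ we have $|r-1|\le\rho$, where $\rho=O(\epsilon_n)$ and $\rho\le1$ for large $n$. Using $|\log u|\le\ell(u)+1$ and $r\log r-r+1\le(r-1)^2$, we get
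$$\xi_b\,\ell(\Gamma_b/\xi_b)=s\big[\ell(u)+(1-r)\log u+r\log r-r+1\big]\le(1+\rho)\,\Xi_b+2\rho s .$$
Combining this with (9), $V_b\le\frac{1+\delta}{1-\delta}\cdot\frac{\xi_b}n$ and $Bs\le n$ proves (7). ∎

### B.5 Proof of Lemma 10

Suppose that the lemma fails. Then, along a sequence $n\to\infty$, there are values of $(W_i)$ in $\mathcal E_n$ and values of $(\Gamma_b)$ such that
$$\liminf\tilde\mu\ge x,\qquad\Xi\le nL .$$
We will deduce the contradiction $\mathrm{KL}_\tau(F,x)\le L$. All limits are taken along this sequence, which we thin as needed.

The $V_b$ sum to one, so their upper bounds in $\mathcal E_n$ imply
$$\max_{0\le b\le B}\left|1-e^{-\omega_b}-b/B\right|\le\delta+2/B\to0 .\tag{10}$$

**Step 1: the limit of the body.** We may assume that $\omega_{b^*}\to v\in[0,\infty]$. Put $b(w)=\lceil(1-e^{-w})B\rceil$ and $\psi_n(w)=\min(\Gamma_{b(w)}/s,1)$. We may also assume that $\psi_n\to\psi$ weakly in $L^2(e^{-w}dw)$. Let $A(w)=\int_0^w\psi$.

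The interval $\{w:b(w)=c\}$ has length $\log\frac{B-c+1}{B-c}$. Also $n-i_{c-1}=(B-c+1)m$ and $s/m\to1$. Together with (10), these facts show that
$$\sum_{c=1}^b\frac{\min(\Gamma_c,s)}{n-i_{c-1}}\to A(w)\qquad\text{whenever }\omega_b\to w<\infty .\tag{11}$$
The sum is less than $\lambda$ for $b<b^*$, and $\lambda\to w_\tau$. Hence $A(v)\le w_\tau$.

If $v<\infty$, then $b^*<B$ eventually, by (10). In that case (11) at $b=b^*$ gives $A(v)=w_\tau$, and Lemma 9(ii) gives $v\ge w_\tau$.

Each interval $\{w:b(w)=c\}$ has measure $1/B$ under $e^{-w}dw$. We also have $\ell(\min(u,1))\le\ell(u)$ and $Bs/n\to1$. The integral functional of $\ell$ is convex and, by Fatou's lemma, lower semicontinuous, so it is weakly lower semicontinuous. Applying this on $(0,u)$ and letting $u\uparrow v$,
$$J_0:=\int_0^v\ell(\psi(w))e^{-w}dw\le\liminf\frac1n\sum_{b\le b^*}\Xi_b .\tag{12}$$

**Step 2: attaching a tail.** Let $u\in[w_\tau,v]$, and let $R=P_g$, with $g\in\mathcal H$, be supported on $[\sup_{w<u}Q(w),\infty)$. Define
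$$G(u,R)=\int_0^u\delta_{Q(w)}\,\psi(w)e^{-A(w)}dw+e^{-A(u)}R .$$
Since $e^{-A(u)}\ge\tau$, Fact 1(iv) shows that $G(u,R)\in\mathcal C_\tau$ whenever $R$ has finite mean.

To sample from $G(u,R)$, draw $W'$ with hazard rate $\psi$. Return $Q(W')$ if $W'<u$, and otherwise draw from $R$. The same procedure with hazard rate 1 and with $F^u$ in place of $R$ produces $F$. The chain rule, data processing and Lemma 12(i) give
$$\mathrm{KL}(F,G(u,R))\le J_0+e^{-u}\,\mathrm{KL}(F^u,R),\tag{13}$$
where the last term is absent if $u=\infty$.

**Step 3: the case $v=\infty$.** If $Q$ is unbounded, take $G(u,F^u)$ with $u$ large. Its mean is at least $\tau Q(u)$. If $Q$ is bounded, take $G(\infty,\delta_y)$ with $y$ large. In both cases we obtain a member of $\mathcal C_\tau$ with mean above $x$ and divergence at most $J_0\le L$. This is the desired contradiction, so we assume $v<\infty$ from now on.

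**Step 4: the limit of the tail.** By Helly's selection theorem, we may assume that $\tilde g$ converges pointwise to a nondecreasing $g:\mathbb R\to[0,\infty]$. Put $z_-=q(v+)$ and $z_+=q(\infty)$.

Since $\omega_{b^*+1}>w_\tau$ and $\omega_{b^*+1}\to v$, we have $y_{b^*+1}\to z_-$. Hence $g=0$ on $(-\infty,z_-)$.

If $F^v$ has an atom, then $w_+<\infty$. By (10), eventually $\omega_{B-1}>w_+$, so that $D_B=0$, $\tilde\alpha_B=\infty$ and $y_B=z_+$. In this case $g=\infty$ on $(z_+,\infty)$.

Now let $w\in(v,w_+)$ be a point where $q$ is differentiable, and choose $b$ with $\omega_b\le w<\omega_{b+1}$. By (10), eventually $b^*<b<B$, and both $\omega_{b-1}$ and $\omega_{b+1}$ tend to $w$. Concavity of $q$ gives $1/H_b\to q'(w)>0$. Since $q$ is strictly increasing near $w$, we also have $\tilde\alpha_b=\tilde g(q(w))\to g(q(w))$.

Recall that $V_b=\int_{\omega_b}^{\omega_{b+1}}e^{-w}dw$. Fatou's lemma and (7) therefore yield
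$$J_1:=\int_{(v,w_+)}\ell\big(g(q(w))\,q'(w)\big)e^{-w}dw\le\liminf\frac1n\sum_{b>b^*}\Xi_b .\tag{14}$$
By Fact 1(iii), $q'(w)=1/h(q(w))$ for almost every $w$ in this interval. Lemma 12(ii) now shows that $g\in\mathcal H$ and $J_1=e^{-v}\,\mathrm{KL}(F^v,P_g)$. By (12)–(14), the distribution $G=G(v,P_g)$ satisfies
$$\mathrm{KL}(F,G)\le J_0+J_1\le L .$$

**Step 5: the mean of the limit.** We claim that $\mu(g)\ge\limsup\mu(\tilde g)$. If $g\le1$ everywhere, this holds because $\mu(g)=\infty$. Otherwise $g(z_0)>\beta>1$ for some $z_0$ and $\beta$. Then eventually
$$e^{z-\Lambda_{\tilde g}(z)}\le e^{z-\beta(z-z_0)_+}\qquad\text{for all }z,$$
and the right-hand side is integrable. Fatou's lemma gives $\liminf\Lambda_{\tilde g}\ge\Lambda_g$, and the reverse Fatou lemma proves the claim.

By (11), the measures $\sum_{b=1}^{b^*}(e^{-A_{b-1}}-e^{-A_b})\delta_{\omega_b}$ converge weakly to $\psi e^{-A}dw$ on $(0,v)$. They are eventually supported in $(0,v+1]$, where $Q$ is bounded and has countably many discontinuities. So their integrals of $Q$ converge. These integrals are the contributions of the body to $\tilde\mu$. Since $e^{-\lambda}\to\tau=e^{-A(v)}$, we conclude that $\mu(G)\ge\limsup\tilde\mu\ge x$.

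**Step 6: making the mean finite and strictly larger than $x$.** If $\mu(g)=\infty$, replace $g$ by $\max(g,h^v)$ on $(y,\infty)$. This preserves the hypotheses of Lemma 12(ii) and does not increase $\ell(g/h^v)$. The new mean is finite because $h^v$ eventually exceeds 1, and it tends to infinity with $y$. We may therefore assume that
$$G\in\mathcal C_\tau,\qquad\mu(G)\ge x,\qquad\mathrm{KL}(F,G)\le L .$$

The distribution $G$ is not a point mass, since finite divergence would then force $F=G$. Write $G$ as the law of $Q_G(W)$, and let $G_\eta$ be the law of $Q_G(W/(1-\eta))$. Then $\mu(G_\eta)>\mu(G)$. For small $\eta>0$ we have $G_\eta\in\mathcal C_\tau$, because $\log Q_G$ is concave on $(w_\tau,\infty)$ with limiting slope less than 1.

The density of $W/(1-\eta)$ is at least $1-\eta$ times that of $W$, so $G_\eta\ge(1-\eta)G$. Hence $\mathrm{KL}_\tau(F,x)\le L-\log(1-\eta)$. Letting $\eta\downarrow0$ gives the contradiction. ∎

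## C Technical lemmas

**Lemma 11.** *Let $F,G_j\in\mathcal C_\tau$ and $G_j\to F$ weakly. If $F$ has a finite $\gamma$-th moment, where $\gamma\ge1$, then the $\gamma$-th moments of $G_j$ converge to it.*

*Proof.* The quantile functions $Q_j$ converge to $Q$ at its continuity points, which include all $w>w_\tau$. Since $\int e^{\gamma q(w)-w}dw<\infty$, there are $w_\tau<w_1<w_2$ and $\theta<1/\gamma$ with $q(w_2)-q(w_1)<\theta(w_2-w_1)$. The same inequality holds for $q_j$ when $j$ is large. Monotonicity and concavity then give
$$q_j(w)\le q(w_2)+1+\theta(w-w_2)_+\qquad\text{for all }w>0 .$$
Dominated convergence applies to $\int Q_j(w)^\gamma e^{-w}dw$. ∎

**Lemma 12.** *(i) Let $-\infty\le z_-<z_+\le\infty$. Let $Z$ and $Z'$ take values in $(z_-,\infty]$ and have finite hazard rates $h>0$ and $g$, respectively, on $(z_-,z_+)$. Suppose that*
$$J=\mathbb E\big[\ell(g(Z)/h(Z))\,\mathbf 1[Z<z_+]\big]<\infty .$$
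*Then the KL divergence from the law of $\min(Z,z_+)$ to that of $\min(Z',z_+)$ equals $J$.*

*(ii) Let $h\in\mathcal H$, and let $Z$ be the log-reward under $P_h$, with support endpoints $z_-\le z_+$. Let $g:\mathbb R\to[0,\infty]$ be nondecreasing and zero on $(-\infty,z_-)$. If $P_h$ has an atom, assume also that $g=\infty$ on $(z_+,\infty)$. If $J<\infty$, then $g\in\mathcal H$ and $\mathrm{KL}(P_h,P_g)=J$.*

*Proof.* (i) For $z\in(z_-,z_+)$, the divergence between the laws of $\min(Z,z)$ and $\min(Z',z)$ is
$$\mathbb E\left[\mathbf 1[Z<z]\log\frac{h(Z)}{g(Z)}+\int_{z_-}^{\min(Z,z)}(g-h)\right].$$
By Fubini's theorem, the second term has expectation $\mathbb E[\mathbf 1[Z<z](g(Z)/h(Z)-1)]$. So the divergence equals $\mathbb E[\mathbf 1[Z<z]\,\ell(g(Z)/h(Z))]$. Let $z\uparrow z_+$, and use the convergence of KL divergence along increasing $\sigma$-fields.

(ii) If $z_-=z_+$, both distributions are the same point mass and $J=0$. Otherwise, monotonicity and $J<\infty$ give $0<g<\infty$ on $(z_-,z_+)$. Since $u\le2\ell(u)+2$, we also have $\int_{z_-}^{z_+}ge^{-\Lambda_h}<\infty$. Thus $g\in\mathcal H$, and (i) applies.

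Censoring at $z_+$ does not change the divergence. Indeed, on $[z_+,\infty)$ either the first law has no mass, or both laws are concentrated at $z_+$. ∎

**Lemma 13.** *Let $1\le s\le m-1$ and $\eta\ge0$. Let $\Gamma\sim\mathrm{Erlang}(s,1)$ have distribution function $\Phi$, and let $Y=(1+\eta)\xi$ for an independent $\xi\sim\mathrm{Erlang}(m,1)$. Then*
$$\mathbb E[1/\Phi(Y)]\le1+8m\,\mathbb P[\Gamma>Y].$$

*Proof.* Write $\pi=\mathbb P[\Gamma>Y]$. Let $\phi$ be the density of $\Gamma$ and $y_0$ its median. The density of $Y$ is $r\phi$, where $r(y)$ is proportional to $y^{m-s}e^{\eta y/(1+\eta)}$. Since $m-s\ge1$, both $r(y)$ and $r(y)/y$ are nondecreasing. This is where $k_n\ge2$ is used.

We bound $\mathbb E[(1-\Phi(Y))/\Phi(Y)]$. The event $Y\ge y_0$ contributes at most $2\pi$. Since $\Phi(y)\ge y\phi(y)/s$, the event $Y<y_0$ contributes at most
$$s\int_0^{y_0}\frac{r(y)}y\,dy\le s\,r(y_0).$$
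On the other hand, $\pi\ge r(y_0)\int_{y_0}^\infty\phi\,(1-\Phi)=r(y_0)/8$. The total is at most $(8s+2)\pi\le8m\pi$. ∎

## D Known results

We use the following results without proof.

**Rényi's representation** (Rényi, 1953). For the order statistics of $n$ standard exponential variables, with $W_{(0)}=0$, the variables $(n-i)(W_{(i+1)}-W_{(i)})$ for $0\le i<n$ are i.i.d. standard exponential.

**Isotonic regression** (Robertson et al., 1988, Chapter 1). For positive weights $D_b$, the max–min formula in Algorithm 1 gives the left slopes of the greatest convex minorant of the points $(\sum_{c\le b}D_c,\sum_{c\le b}\Gamma_c)$, including the origin. In particular, on a maximal run with slope $\beta$, the initial partial sums of $\Gamma_b-\beta D_b$ are nonnegative and the full sum is zero.

**Chernoff bounds.** If $\Gamma\sim\mathrm{Erlang}(s,1)$, then $\mathbb P[\Gamma\ge su]\le e^{-s\ell(u)}$ for $u\ge1$, and $\mathbb P[\Gamma\le su]\le e^{-s\ell(u)}$ for $u\le1$. If $N$ is binomial with mean $\nu$, then $\mathbb P[N\le\nu-y]\le e^{-y^2/(2\nu)}$ for $y\ge0$.
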